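# Boosting with Abstention: Short Proofs of the Learning Guarantee and of Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Rademacher bound of Cortes, DeSalvo and Mohri for ensembles of predictors and abstention functions. Their two convex surrogates are replaced by tangent lines before any complexity is estimated, so that only the maximum of two affine functions remains to be analyzed. The argument also gives a stronger bound, with the sum of their two constants replaced by the maximum. For the calibrated exponential loss, the complexity term no longer depends on the abstention cost. We also derive their calibration theorem from one application of the AM–GM inequality.

## A Related work

Classification with a fixed abstention cost goes back to Chow [3], and convex surrogates for confidence-based abstention were analyzed in [2, 15]. Cortes, DeSalvo and Mohri [4] proposed learning the predictor and the abstention function jointly. Their boosting paper [5] bases its objective function on a learning guarantee for ensembles (Theorem 2 there), which is our main subject. It fixes the parameters of that objective through a calibration theorem (Theorem 1 there), which we also reprove. We do not revisit the convergence analysis of the algorithm.

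Later, Ni et al. [14] recovered the calibration condition from a derivative test for multi-class losses, and Mao, Mohri and Zhong [9] proved consistency bounds for other multi-class surrogates. Maurer's vector-contraction inequality [10] offers another route to the learning guarantee, but it loses a factor $\sqrt2$ and so does not give the theorem as stated. The journal article [6] was not available to us, and our comparisons do not cover it.

Our ingredients are known. The auxiliary loss below is the max-hinge loss of [4], clipped at one. It is folklore that a convex surrogate dominates a rescaled hinge loss. Handling a maximum through $2\max(A,B)=A+B+|A-B|$ is standard in multi-class margin theory [13, Lemma 9.1]; see also [7]. Our contribution is to linearize first, so that this identity acts on affine functions.

## B Abstention model

This section fixes the notation and states the facts about Rademacher complexity that we use.

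### B.1 Losses

Let $\mathcal D$ be a distribution over $\mathcal X\times\{-1,+1\}$. A pair $(h,r)$ of real-valued functions abstains on $x$ if $r(x)\le0$, and otherwise predicts the sign of $h(x)$. For a cost $c\in(0,1]$, its loss and risk are

$$L(h,r,x,y)=1_{yh(x)\le0}\,1_{r(x)>0}+c\,1_{r(x)\le0},\qquad R(h,r)=\mathbb E_{\mathcal D}[L(h,r,x,y)].$$

The proof in [5] also needs $c\le1$, in its first inequality.

Let $\Phi_1,\Phi_2$ be strictly increasing, differentiable, convex functions with $\Phi_k(u)\ge1_{u\ge0}$. For $a,b>0$, the surrogate loss is

$$L_{\mathrm{MB}}(h,r,x,y)=\max\Big(\Phi_1\big(a[r(x)-yh(x)]\big),\ c\,\Phi_2\big(-b\,r(x)\big)\Big).$$

Given families $\mathcal H$ and $\mathcal R$ of real-valued functions on $\mathcal X$, the set of ensembles $\mathcal F$ is the convex hull of $\mathcal H\times\mathcal R$.

### B.2 Rademacher complexity

Let $S=((x_i,y_i))_{i\le m}$ be an i.i.d. sample, let $\mathbb E_S$ denote the empirical mean over $S$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For a function $g(h,r,x,y)$, write

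$$\mathfrak R[g]=\mathbb E\Big[\sup_{(h,r)\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_i\,g(h,r,x_i,y_i)\Big],$$

where the expectation is over both the sample and the signs. Similarly, $\mathfrak R_m(\mathcal H)=\mathbb E[\sup_{h\in\mathcal H}\frac1m\sum_i\sigma_ih(x_i)]$. As usual, suprema are taken to be measurable. We assume that $\mathfrak R_m(\mathcal H)$ and $\mathfrak R_m(\mathcal R)$ are finite, since the bounds are otherwise trivial.

The functional $\mathfrak R$ is subadditive and positively homogeneous, and it vanishes on constants. A linear function has the same supremum on a set as on its convex hull. Given $S$, each of the vectors $\pm(\sigma_i)_i$ and $\pm(\sigma_iy_i)_i$ is uniform. Hence, for all real $k,p,q$,

$$\mathfrak R\big[k+p\,yh(x)+q\,r(x)\big]\le|p|\,\mathfrak R_m(\mathcal H)+|q|\,\mathfrak R_m(\mathcal R).\tag{1}$$

We use the same two textbook inequalities as [5], and recall their proofs in Section E. First, if $g$ takes values in $[0,1]$, then with probability at least $1-\delta$, simultaneously for all $(h,r)\in\mathcal F$,

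$$\mathbb E_{\mathcal D}[g]\le\mathbb E_S[g]+2\,\mathfrak R[g]+\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{2}$$

Second, if $\psi\colon\mathbb R\to\mathbb R$ is 1-Lipschitz, then

$$\mathfrak R[\psi\circ g]\le\mathfrak R[g].\tag{3}$$

## C Theoretical guarantees

This section proves the learning guarantee, specializes it to the exponential loss, and compares the argument with the original one.

As in [5], assume that each of $\Phi_1$ and $c\Phi_2$ takes a value below one. The positive constants

$$C_{\Phi_1}=2a\,\Phi_1'\big(\Phi_1^{-1}(1)\big),\qquad C_{\Phi_2}=2cb\,\Phi_2'\big(\Phi_2^{-1}(1/c)\big)$$

are then well defined. Theorem 2 of [5] is the following statement with the larger coefficient $C_{\Phi_1}+C_{\Phi_2}$ in place of the maximum.

**Theorem 1.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, every $(h,r)\in\mathcal F$ satisfies*

$$R(h,r)\le\mathbb E_S[L_{\mathrm{MB}}]+C_{\Phi_1}\mathfrak R_m(\mathcal H)+\max(C_{\Phi_1},C_{\Phi_2})\,\mathfrak R_m(\mathcal R)+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

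*Proof.* The points $s_1=\Phi_1^{-1}(1)$ and $s_2=\min(0,\Phi_2^{-1}(1/c))$ satisfy $s_k\le0$ and $\Phi_k(s_k)\ge1$. The tangent at $s_k$ therefore gives, for all $u$,

$$\Phi_k(u)\ge\Phi_k(s_k)+\Phi_k'(s_k)(u-s_k)\ge1+\Phi_k'(s_k)\,u.\tag{4}$$

Put $\lambda=a\Phi_1'(s_1)$ and $\mu=cb\,\Phi_2'(s_2)$, and define

$$A=1+\lambda[r(x)-yh(x)],\qquad B=c-\mu\,r(x).$$

Let $\ell$ be $\max(A,B)$ clipped to $[0,1]$. Then

$$L\le\ell\le L_{\mathrm{MB}}.\tag{5}$$

The left inequality holds because $B\ge c$ when $r(x)\le0$, while $A\ge1$ when $r(x)>0\ge yh(x)$. The right one follows from (4) and $L_{\mathrm{MB}}\ge0$.

Now write $2\max(A,B)=A+B+|A-B|$. Apply (3) to the clipping and to the absolute value, and then apply (1) to $A\pm B=(1\pm c)-\lambda\,yh(x)+(\lambda\mp\mu)\,r(x)$:

$$\begin{aligned}
2\,\mathfrak R[\ell]\le\mathfrak R[2\max(A,B)]&\le\mathfrak R[A+B]+\mathfrak R[A-B]\\
&\le2\lambda\,\mathfrak R_m(\mathcal H)+\big(|\lambda-\mu|+\lambda+\mu\big)\,\mathfrak R_m(\mathcal R)\\
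&=2\lambda\,\mathfrak R_m(\mathcal H)+2\max(\lambda,\mu)\,\mathfrak R_m(\mathcal R).
\end{aligned}\tag{6}$$

Here $2\lambda=C_{\Phi_1}$, and $2\mu\le C_{\Phi_2}$ because $\Phi_2'$ is non-decreasing. The theorem follows from (2) with $g=\ell$, together with (5) and (6). $\square$

### C.1 Exponential loss

For $\Phi_1=\Phi_2=\exp$, we have $s_1=s_2=0$, so (6) holds with $\lambda=a$ and $\mu=cb$. The margin loss $L^\rho_{\mathrm{MB}}(h,r,x,y)=L_{\mathrm{MB}}(h/\rho,r/\rho,x,y)$ is obtained by dividing $a$ and $b$ by $\rho$. Thus (2), (5) and (6) give the following.

**Corollary 2.** *Let $\Phi_1=\Phi_2=\exp$, $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $(h,r)\in\mathcal F$ satisfies*

$$R(h,r)\le\mathbb E_S[L^\rho_{\mathrm{MB}}]+\frac{2a}{\rho}\,\mathfrak R_m(\mathcal H)+\frac{2\max(a,cb)}{\rho}\,\mathfrak R_m(\mathcal R)+\sqrt{\frac{\log(1/\delta)}{2m}}.$$

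This implies Theorem 6 and Corollary 3 of [5], which have $a+b$ in place of $\max(a,cb)$.

For the calibrated ratio $b/a=2\sqrt{(1-c)/c}$ of Section D, we have $cb=2a\sqrt{c(1-c)}\le a$. The coefficient of $\mathfrak R_m(\mathcal R)$ is then $2a/\rho$ for every cost. The coefficient in [5] is about $19.4\,a/\rho$ at $c=0.05$ and diverges as $c\to0$.

### C.2 Comparison with the original proof

The proof in [5] estimates the complexity of $\min(L_{\mathrm{MB}},1)$ itself. It moves the truncation inside the maximum and bounds the maximum by a sum. It then finds the Lipschitz constant of each truncated convex function and applies contraction to each.

The passage from the maximum to the sum needs a further argument, because pointwise domination does not order Rademacher complexities. For example, let $g$ range over all $\{0,\frac12\}$-valued functions on a sample of distinct points. Then $\max(g,1-g)$ has complexity $\frac14$, whereas $g+(1-g)$ has complexity zero. The resulting Inequality (10) of [5] is nevertheless true, by the lemma on maxima [13, Lemma 9.1], which costs a third contraction.

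The proof above never estimates the complexity of the surrogate. The functions $\Phi_k$ enter only through the tangent inequality (4), so the analysis of their truncations disappears. Contraction is applied twice, to the clipping and the absolute value, both of which are plainly 1-Lipschitz. The better constant takes no extra work: the coefficients of $r(x)$ partly cancel in $A+B$.

## D Calibration

This section reproves Theorem 1 of [5], which concerns the loss

$$L_{\mathrm{SB}}(h,r,x,y)=e^{a(r(x)-yh(x))}+c\,e^{-b\,r(x)}.$$

Let $\eta(x)=\mathbb P(Y=+1\mid X=x)$. We take $0<c\le\frac12$, since abstention is never optimal at a larger cost. The Bayes pair is $h^*=\eta-\frac12$ and $r^*=|h^*|-(\frac12-c)$.

The expected surrogate loss is minimized over measurable pairs by minimizing its conditional value at each $x$. Where $\eta(x)\in\{0,1\}$, the minimizer lies at infinity. Its signs are then understood as the eventual signs along any minimizing sequence, a convention that the statement in [5] also requires.

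**Theorem 3.** *Let $a,b>0$. The minimizer of $\mathbb E_{\mathcal D}[L_{\mathrm{SB}}]$ has the same signs as $(h^*,r^*)$ for every distribution $\mathcal D$ if and only if $b/a=2\sqrt{(1-c)/c}$.*

*Proof.* Fix $x$, write $(u,v)=(h(x),r(x))$, and suppose first that $0<\eta<1$. The conditional loss is the sum of

$$P=\eta\,e^{a(v-u)},\qquad Q=(1-\eta)\,e^{a(v+u)},\qquad T=c\,e^{-bv}.$$

The product $P^bQ^bT^{2a}$ does not depend on $(u,v)$. Apply AM–GM to $P/b$, $Q/b$ and $T/(2a)$, with weights proportional to $b,b,2a$. It bounds $P+Q+T$ below by a constant, with equality exactly when $P=Q=bT/(2a)$, that is, when

$$e^{2au}=\frac{\eta}{1-\eta},\qquad e^{2(a+b)v}=\frac{\kappa}{\eta(1-\eta)},\qquad\text{where }\kappa=\Big(\frac{cb}{2a}\Big)^2.$$

These equations define the unique minimizer, which is measurable in $x$. Thus $u$ has the sign of $h^*$, and $v$ has the sign of $\kappa-\eta(1-\eta)$. On the other hand, $r^*$ has the sign of

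$$(h^*)^2-\big(\tfrac12-c\big)^2=c(1-c)-\eta(1-\eta).$$

The signs therefore agree if $\kappa=c(1-c)$, which is the stated condition on $b/a$.

If $\kappa\ne c(1-c)$, choose a constant $\eta$ with $\eta(1-\eta)=\min(\kappa,c(1-c))\in(0,\frac14]$. One of $v$ and $r^*$ is then zero and the other is positive, so exactly one of the two pairs abstains.

Finally, suppose that the label at $x$ equals $y$ almost surely. The conditional loss $e^{a(v-yu)}+ce^{-bv}$ tends to zero when $u=2yv$ and $v\to\infty$, and it is below $c$ only if $yu>v>0$. These are the signs of $h^*=y/2$ and $r^*=c$. $\square$

The minimizer is the one that [5] finds by two successive differentiations. Here one equality case gives its existence, uniqueness and value, and the sign analysis reduces to comparing two thresholds on $\eta(1-\eta)$.

## E Standard inequalities

For completeness, this section recalls the usual proofs of (2) and (3). Neither is new. Write $f=(h,r)$ and $z_i=(x_i,y_i)$.

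*Proof of (2)* [1, 7]. Changing one sample point changes $Z=\sup_f(\mathbb E_{\mathcal D}[g]-\mathbb E_S[g])$ by at most $1/m$. For any function of $m$ independent variables with this property, McDiarmid's inequality [11] states that $\mathbb P(Z>\mathbb EZ+\epsilon)\le e^{-2m\epsilon^2}$. It remains to bound $\mathbb EZ$. Let $(z_i')$ be an independent copy of the sample. Jensen's inequality and the symmetry of each pair $(z_i,z_i')$ give

$$\mathbb EZ\le\mathbb E\sup_f\frac1m\sum_{i=1}^m\sigma_i\big(g(f,z_i')-g(f,z_i)\big)\le2\,\mathfrak R[g].\qquad\square$$

*Proof of (3)* [8, 12]. Fix the sample and all signs except $\sigma_i$. Let $t_f=g(f,z_i)$, and let $U_f$ be the sum of the terms with index other than $i$. Then

$$\begin{aligned}
2\,\mathbb E_{\sigma_i}\sup_f\,[U_f+\sigma_i\psi(t_f)]&=\sup_{f,f'}\,[U_f+U_{f'}+\psi(t_f)-\psi(t_{f'})]\\
&\le\sup_{f,f'}\,[U_f+U_{f'}+|t_f-t_{f'}|]=2\,\mathbb E_{\sigma_i}\sup_f\,[U_f+\sigma_it_f].
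\end{aligned}$$

The last equality holds because $f$ and $f'$ can be exchanged. Applying this for $i=1,\dots,m$ removes $\psi$ from every term. $\square$
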